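\documentclass[11pt,reqno]{amsart}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}

\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Oh}{\mathrm{O}}
\newcommand{\Ot}{\mathrm{O}^{\sim}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Tr}{Tr}
\renewcommand{\algorithmicrequire}{\textbf{Input}:}
\renewcommand{\algorithmicensure}{\textbf{Output}:}

\begin{document}
\title{short proofs for skew-sparse matrix multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
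Let $p$ be a prime and let $\omega$ be a feasible exponent of matrix multiplication. Huang, Ye and Gao showed that two $(p-1)\times(p-1)$ rational matrices can be multiplied deterministically with $\Ot(T^{\omega-2}p^2)$ operations in $\Q$, where $T$ is the size of the sumset of their skew supports. They also showed that $\Ot(t^{\omega-2}p^2+p^2\log\frac1\nu)$ operations suffice with error probability at most $\nu$, where $t$ is the skew-sparsity of the product. We give short proofs of both bounds. The first follows from one divisibility between ordinary polynomials. The second uses the same procedure, after the skew support of the product has been read off from the diagonal sums of a random multiple of it. The only subroutines needed for the two bounds are polynomial multiplication and matrix multiplication.
\end{abstract}

\maketitle

\section{introduction}
The cost of matrix multiplication governs the cost of much of computational linear algebra. We call $\omega\in[2,3]$ a \emph{feasible exponent} if two $m\times m$ rational matrices can be multiplied with $\Oh(m^\omega)$ operations. Strassen \cite{Str69} showed that $2.81$ is feasible, and a long line of work including \cite{CW90,AW21} brought this below $2.373$. A recent preprint \cite{OAI26} announces the bound $9/4$ for the infimum of such exponents over $\mathbb{C}$. Throughout, $\omega$ is any fixed feasible exponent.

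One can do better on structured inputs, such as sparse matrices \cite{YZ05}. For a prime $p$, Huang, Ye and Gao \cite{HYG} identified $(p-1)\times(p-1)$ rational matrices with skew polynomials over the $p$-th cyclotomic field, and called a matrix \emph{skew-sparse} if its skew polynomial has few terms. Their main results \cite[Theorems~3.11 and~4.4]{HYG} say that $AB$ can be computed
\begin{enumerate}[(a)]
\item deterministically, with $\Ot(T^{\omega-2}p^2)$ operations in $\Q$, where $T$ is the size of the sumset of the skew supports of $A$ and $B$;
\item with probability at least $1-\nu$, with $\Ot(t^{\omega-2}p^2+p^2\log\frac1\nu)$ operations in $\Q$, where the skew-sparsity $t$ of $AB$ is not known in advance.\footnote{Numbering and comparisons refer to the arXiv version of \cite{HYG}; we have not consulted the journal version. Its abstract omits the tilde in (a), and we follow its Theorem~3.11. It defines $\omega$ as the asymptotic exponent and, as is customary, uses it as a feasible one. If $\omega$ denotes the infimum, it should be replaced by $\omega+\delta$, for any $\delta>0$, both there and here.}
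\end{enumerate}
Their proof of (a) adapts the evaluation and interpolation method of Giesbrecht, Huang and Schost \cite{GHS20}, which follows work of Caruso and Le Borgne \cite{CL17}. It converts the inputs to skew polynomials, evaluates the product, solves a transposed Vandermonde system and converts back. Their proof of (b) repeatedly doubles a guess for $t$. Each round adds a Toeplitz rank computation, a Toeplitz system, a root search and Freivalds' test \cite{Fre77}. The later papers \cite{CY24,YCQ26} treat skew polynomials of low degree rather than sparse ones, and we know of no other proof of (a) and (b).

In this paper we prove (a) and (b), as Theorems~\ref{thm:det} and~\ref{thm:mc}, without computing the skew polynomial of $AB$. For (a), we take the rows of $AB$ as the coefficients of an ordinary polynomial. This polynomial has degree less than $p$ and has $p-T$ known roots, so two polynomial products recover it from its first $T$ coefficients. For (b), we find the skew support of $AB$ in a single step, at a cost independent of $t$, and then run the same procedure once. Neither proof solves a linear system or divides in the cyclotomic field, and there is no guessing or verification.

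The ingredients have earlier sources. Evaluating at $T$ consecutive powers by a rectangular matrix product comes from \cite{GHS20,HYG}. Our divisibility is the classical description of a Reed--Solomon code by its generator and check polynomials \cite{MS77}, and multiplication by the check polynomial also occurs inside fast transposed Vandermonde solvers \cite{KY88}. Lemma~\ref{lem:trace} is the usual trace formula in a cyclic algebra, and Lemma~\ref{lem:diag} is Pagh's sketch \cite{Pag13} with fixed hash functions. Finding a support first is familiar from commutative sparse multiplication \cite{AR15}. Our contribution is to combine these so as to bypass interpolation, and in particular to detect the skew support of a product by diagonal sums. The only result from these references that we use without proof is fast polynomial multiplication \cite{CK91}.

\section{preliminaries}
This section fixes the notation and the cost model.

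\subsection{cyclotomic field and normal basis}
Let $p$ be a prime, $n=p-1$, and $F=\Q(\beta)$ with $\beta$ a primitive $p$-th root of unity. Fix a primitive root $r$ modulo $p$, and let $\sigma$ be the automorphism of $F$ with $\sigma(\beta)=\beta^r$. The elements
\[
v_i\coloneqq\sigma^i(\beta)=\beta^{r^i},\qquad i\in\Z_n,
\]
are $\beta,\beta^2,\dots,\beta^n$ in some order. They form a basis of $F$ over $\Q$, and their sum is $-1$.

We identify $b\in F$ with its row of coordinates in this basis, and a matrix $C\in\Q^{n\times n}$, indexed by $\Z_n$, with the $\Q$-linear map $C(b)\coloneqq bC$ on $F$. Thus the $j$-th row of $C$ is $C(v_j)$, and $(AB)(b)=B(A(b))$. For $c\in F$, let $c\sigma^i$ denote the matrix of $b\mapsto c\,\sigma^i(b)$, and put
\[
\cL_i\coloneqq\{c\sigma^i:c\in F\},\qquad i\in\Z_n.
\]
This is the space $\cL_i$ of \cite{HYG}, whose spanning matrices $X^iY^j$ are our $\beta^j\sigma^i$. Applying first $a\sigma^i$ and then $c\sigma^k$ gives $c\,\sigma^k(a)\,\sigma^{i+k}$, so
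\begin{equation}\label{eq:graded}
\cL_i\cL_k\subseteq\cL_{i+k}.
\end{equation}

\subsection{basic costs}
As in \cite{HYG}, an arithmetic operation or zero test in $\Q$, an operation on indices and a random bit each have unit cost. The notation $\Ot$ hides powers of $\log p$. Finding $r$ by trial and listing its powers costs $\Oh(p^2)$. Over any commutative ring, two polynomials of degree at most $d$ can be multiplied with $\Oh(d\log d\log\log d)$ ring operations \cite{CK91}.

\begin{lemma}\label{lem:cost}
The following bounds hold.
\begin{enumerate}[\upshape(i)]
\item A product in $F$ or in $\Q[z]/(z^n-1)$ costs $\Ot(p)$.
\item In $F[z]$, a product of two polynomials of degree at most $p$, or of at most $p$ linear polynomials, costs $\Ot(p^2)$.
\item For $1\le T\le n$, a product of rational matrices of sizes $T\times n$ and $n\times n$ costs $\Oh(T^{\omega-2}p^2)$.
\end{enumerate}
\end{lemma}
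\begin{proof}
For (i), multiply polynomials over $\Q$ and reduce with $\Oh(p)$ additions. For (ii), multiply polynomials over $F$ and use (i), arranging linear factors in a balanced binary tree. For (iii), pad with zeros and perform $\lceil n/T\rceil^2$ products of $T\times T$ blocks.
\end{proof}

\section{deterministic matrix multiplication via row polynomials}

\subsection{relation between matrices and row polynomials}
The \emph{row polynomial} of $C\in\Q^{n\times n}$ is
\[
R_C(z)\coloneqq\sum_{u=0}^{p-1}C(\beta^u)\,z^u\in F[z].
\]
It displays the matrix: the $j$-th row of $C$ is the coefficient of $z^{\,r^j\bmod p}$.

\begin{lemma}\label{lem:roots}
Every $C\in\Q^{n\times n}$ has a unique expansion $C=\sum_{i\in\Z_n}c_i\sigma^i$ with $c_i\in F$, and
\begin{equation}\label{eq:values}
R_C(1)=0,\qquad R_C(v_i^{-1})=p\,c_i\quad(i\in\Z_n).
\end{equation}
\end{lemma}
\begin{proof}
If $C=\sum_k c_k\sigma^k$, then $C(\beta^u)=\sum_k c_kv_k^u$, so $R_C(z)=\sum_k c_k\sum_{u=0}^{p-1}(v_kz)^u$. At a $p$-th root of unity $z$, the inner sum is $p$ if $z=v_k^{-1}$ and $0$ otherwise. This gives \eqref{eq:values}. Hence the $\Q$-linear map $(c_i)\mapsto\sum_i c_i\sigma^i$ from $F^n$ to $\Q^{n\times n}$ is injective. Both spaces have dimension $n^2$, so it is bijective.
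\end{proof}

\begin{defn}
The \emph{skew support} of $C=\sum_i c_i\sigma^i$ is $\supp C\coloneqq\{i\in\Z_n:c_i\neq0\}$. The \emph{skew-sparsity} of $C$ is $\max(1,|\supp C|)$.
\end{defn}

The next lemma is needed only when the supports of the inputs are not given. Its proof is Rader's reindexing \cite{Rad68}, and the formula it yields is equivalent to \cite[Lemma~3.3]{HYG}.

\begin{lemma}\label{lem:supp}
Given $C$, one can find $\supp C$ with $\Ot(p^2)$ operations.
\end{lemma}
\begin{proof}
Write each $u\ne0$ as $r^j \bmod p$. Then \eqref{eq:values} reads $p\,c_i=C(1)+\sum_jC(v_j)\,v_{i+j}^{-1}$. The last sum is the coefficient of $z^i$ in the single product $\bigl(\sum_jC(v_j)z^{-j}\bigr)\bigl(\sum_l v_l^{-1}z^l\bigr)$ in $F[z]/(z^n-1)$. Each $v_l^{-1}$ is a known power of $\beta$, so Lemma~\ref{lem:cost}(ii) gives the bound.
\end{proof}

\subsection{matrix multiplication with known support}
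By Lemma~\ref{lem:roots}, each index outside $\supp(AB)$ gives a root of $R_{AB}$. Algorithm~\ref{alg:known} exploits these roots.

\begin{algorithm}[!ht]
\caption{matrix multiplication with known support}\label{alg:known}
\begin{algorithmic}[1]
\Require $A,B\in\Q^{n\times n}$ and a set $S\subseteq\Z_n$ of size $T$.
\Ensure $AB$, provided that $\supp(AB)\subseteq S$.
\State if $S$ is empty, return the zero matrix.
\State\label{step:rows} compute the rows $P_0,\dots,P_{T-1}$ of $(UA)B$, where $U$ has rows $1,\beta,\dots,\beta^{T-1}$; set $P\coloneqq\sum_uP_uz^u$.
\State\label{step:DE} compute $D\coloneqq\prod_{i\in S}(1-v_iz)$ and $E\coloneqq(1-z)\prod_{i\notin S}(1-v_iz)$.
\State\label{step:out} return the matrix whose $j$-th row is the coefficient of $z^{\,r^j\bmod p}$ in $E\cdot(DP\bmod z^T)$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:known}
Algorithm~\ref{alg:known} returns $AB$ whenever $\supp(AB)\subseteq S$. On every input it uses $\Oh(T^{\omega-2}p^2)+\Ot(p^2)$ operations.
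\end{proposition}
\begin{proof}
The case $T=0$ is clear. Let $T\ge1$ and $\supp(AB)\subseteq S$. The $p-T$ roots of $E$ are distinct, and they are roots of $R_{AB}$ by \eqref{eq:values}. Hence
\[
R_{AB}=EN\quad\text{with}\quad\deg N<T.
\]
Since $P_u=(AB)(\beta^u)$, we have $P\equiv R_{AB}\pmod{z^T}$. Since $DE=1-z^p$, it follows that
\[
DP\equiv DEN=(1-z^p)N\equiv N\pmod{z^T}.
\]
So the polynomial in Step~\ref{step:out} is $EN=R_{AB}$, and the output is $AB$.

By Lemma~\ref{lem:cost}, Step~\ref{step:rows} costs $\Oh(T^{\omega-2}p^2)$, and Steps~\ref{step:DE} and~\ref{step:out} cost $\Ot(p^2)$.
\end{proof}

\subsection{skew-sparse matrix multiplication}
Statement (a) now follows.

\begin{theorem}\label{thm:det}
Let $p$ be a prime, let $I,K\subseteq\Z_{p-1}$ be nonempty, and put $T=|I+K|$. If $A\in\bigoplus_{i\in I}\cL_i$ and $B\in\bigoplus_{k\in K}\cL_k$, then $AB$ can be computed deterministically with
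\[
\Oh(T^{\omega-2}p^2)+\Ot(p^2)=\Ot(T^{\omega-2}p^2)
\]
operations in $\Q$. The sets $I$ and $K$ need not be given.
\end{theorem}
\begin{proof}
Find $\supp A$ and $\supp B$ by Lemma~\ref{lem:supp}, and form their sumset $S$ with $\Oh(p^2)$ operations. By \eqref{eq:graded}, $\supp(AB)\subseteq S\subseteq I+K$. Apply Proposition~\ref{prop:known}.
\end{proof}

The statement of \cite[Theorem~3.11]{HYG} ends with the following consequence, which has no logarithmic factor. It is immediate except at $\epsilon=\omega-2$, where the analysis in \cite{HYG} gives only $\Ot(p^2)$. For completeness we settle that case too, using Prony's method (see \cite{BT88}) in constant size. Nothing else in the paper depends on it.

\begin{corollary}
In Theorem~\ref{thm:det}, suppose that $\omega>2$ and $|I||K|=\Oh(p^{1-\epsilon/(\omega-2)})$ for a fixed $\epsilon>0$. Then $AB$ can be computed deterministically with $\Oh(p^{\omega-\epsilon})$ operations in $\Q$.
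\end{corollary}
\begin{proof}
Since $1\le T\le|I||K|$, we have $\epsilon\le\omega-2$ and $T^{\omega-2}p^2=\Oh(p^{\omega-\epsilon})$. If $\epsilon<\omega-2$, this bound also absorbs $\Ot(p^2)$.

If $\epsilon=\omega-2$, then $|I||K|\le m$ for a constant $m$, and we must reach $\Oh(p^2)$. Multiplying an element of $F$ by a power of $\beta$ costs $\Oh(p)$. So multiplying or dividing by one factor $1-v_iz$ in $F[z]/(z^p)$ costs $\Oh(p^2)$. In place of Steps~\ref{step:DE} and~\ref{step:out}, we compute $N=DP\bmod z^T$ and $R_{AB}=N/D\bmod z^p$ one factor of $D$ at a time.

It remains to find the support of $C=\sum_ic_i\sigma^i\in\{A,B\}$. With $w_i\coloneqq(1,v_i,\dots,v_i^m)$, we have
\[
H\coloneqq\bigl(C(\beta^{j+k})\bigr)_{j,k=0}^m=\sum_{i\in\supp C}c_i\,w_i^{\mathsf T}w_i .
\]
Any $m+1$ or fewer of the Vandermonde rows $w_i$ are independent over $F$, and $|\supp C|\le m$. So the row space of $H$ is spanned by the $w_i$ with $i\in\supp C$ and contains no other $w_i$. Thus $i\in\supp C$ exactly when $w_i$ annihilates $\ker H$. Elimination by cross-multiplication gives a basis of $\ker H$ with $\Oh(1)$ operations in $F$, and the test then costs $\Oh(p)$ for each $i$.
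\end{proof}

\section{randomized matrix multiplication via diagonal sums}
Cancellation can make $\supp(AB)$ much smaller than the sumset used above. In this section we find $\supp(AB)$ itself, before computing $AB$.

\subsection{diagonal sums}
For $C\in\Q^{n\times n}$ and $i\in\Z_n$, let
\[
d_i(C)\coloneqq\sum_{j\in\Z_n}C_{j,j+i}
\]
be the sum of the $i$-th cyclic diagonal. For $c\in F$, let $\Tr(c)\in\Q$ be the trace of multiplication by $c$. The map $\Tr$ is $\Q$-linear, and $\Tr(1)=n$.

\begin{lemma}\label{lem:trace}
If $C=\sum_ic_i\sigma^i$, then $d_i(C)=\Tr(c_i)$ for every $i\in\Z_n$.
\end{lemma}
\begin{proof}
The $j$-th row of the map $b\mapsto C(\sigma^{-i}(b))$ is the $(j-i)$-th row of $C$, so its trace is $d_i(C)$. This map equals $\sum_kc_{i+k}\sigma^k$, and the term $k=0$ has trace $\Tr(c_i)$. Now let $k\ne0$. For $G=c\sigma^k$, the commutator $b\mapsto\beta\cdot G(b)-G(\beta b)$ equals $(\beta-v_k)c\,\sigma^k$. As $\beta\ne v_k$, every element of $\cL_k$ is such a commutator and has trace $0$.
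\end{proof}

\begin{lemma}[Pagh \cite{Pag13}]\label{lem:diag}
Given $A,B\in\Q^{n\times n}$, all $n$ sums $d_i(AB)$ can be computed with $\Ot(p^2)$ operations.
\end{lemma}
\begin{proof}
Expanding $(AB)_{jl}=\sum_kA_{jk}B_{kl}$ gives the identity
\[
\sum_id_i(AB)\,z^i=\sum_k\Bigl(\sum_jA_{jk}z^{-j}\Bigr)\Bigl(\sum_lB_{kl}z^l\Bigr)
\]
in $\Q[z]/(z^n-1)$. The right side takes $n$ products, each of cost $\Ot(p)$.
\end{proof}

\subsection{Monte Carlo matrix multiplication}
A nonzero coefficient may have trace zero, but a random multiple of it rarely does. This leads to Algorithm~\ref{alg:mc} and to statement (b).

\begin{algorithm}[!ht]
\caption{matrix multiplication with unknown support}\label{alg:mc}
\begin{algorithmic}[1]
\Require $A,B\in\Q^{n\times n}$ and $\nu\in(0,1)$.
\Ensure $AB$, with probability at least $1-\nu$.
\State\label{step:y} set $h\coloneqq\lceil\log_2(n/\nu)\rceil$ and draw $y=\sum_jy_jv_j$ with independent uniform $y_j\in\{0,\dots,2^h-1\}$.
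\State\label{step:scale} form $B'$ by multiplying each row of $B$, as an element of $F$, by $y$.
\State\label{step:S} compute $S\coloneqq\{i\in\Z_n:d_i(AB')\ne0\}$ by Lemma~\ref{lem:diag}.
\State\label{step:call} return the output of Algorithm~\ref{alg:known} on $A$, $B$ and $S$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:mc}
Let $p$ be a prime, $A,B\in\Q^{(p-1)\times(p-1)}$ and $\nu\in(0,1)$, and let $t$ be the skew-sparsity of $AB$. Algorithm~\ref{alg:mc} returns $AB$ with probability at least $1-\nu$. For every outcome of its random choices, the number of operations it uses is
\[
\Oh\Bigl(t^{\omega-2}p^2+p\log\frac1\nu\Bigr)+\Ot(p^2),
\]
and in particular $\Ot(t^{\omega-2}p^2+p^2\log\frac1\nu)$.
\end{theorem}
\begin{proof}
Write $AB=\sum_ic_i\sigma^i$. We have $B'(b)=y\cdot B(b)$ on the basis, hence for all $b\in F$. Therefore $AB'=\sum_iyc_i\sigma^i$, and Lemma~\ref{lem:trace} gives
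\[
d_i(AB')=\Tr(yc_i).
\]
Thus $S\subseteq\supp(AB)$ always holds. If $c_i\neq0$, then $\Tr(yc_i)$ is a nonzero linear form in the coordinates of $y$, since it takes the value $n$ at $y=c_i^{-1}$. Choose a coordinate with a nonzero coefficient and fix all the others. At most one of its $2^h$ values makes the form vanish, so $\Pr(i\notin S)\le2^{-h}\le\nu/n$. By the union bound, $S=\supp(AB)$ with probability at least $1-\nu$. In that event the output is $AB$, by Proposition~\ref{prop:known}.

As for the cost, Step~\ref{step:y} takes $\Oh(nh)=\Oh(p\log p+p\log\frac1\nu)$ random bits and operations. Step~\ref{step:scale} consists of $n$ products in $F$, so it and Step~\ref{step:S} cost $\Ot(p^2)$. Since $|S|\le t$ for every $y$, Step~\ref{step:call} costs $\Oh(t^{\omega-2}p^2)+\Ot(p^2)$.
\end{proof}

The smaller term $p\log\frac1\nu$ comes from charging unit cost for the $h$-bit numbers $y_j$. If one prefers random entries in $\{0,1\}$, as in \cite{HYG}, one can run Steps~\ref{step:y}--\ref{step:S} independently $h$ times with $y_j\in\{0,1\}$ and take the union of the sets $S$. Each index is again missed with probability at most $2^{-h}$, and the cost is the one in (b).

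\section{Conclusion}
Both bounds of Huang, Ye and Gao for $(p-1)\times(p-1)$ rational matrices, with $p$ prime, rest on one fact: the rows of a skew-sparse matrix are the coefficients of a polynomial that vanishes at most $p$-th roots of unity, with only a few exceptions. Once a set of $T$ indices containing the skew support of the product is known, $T$ coefficients determine all the others. The sumset supplies such a set deterministically, and the diagonal sums of a random multiple supply the exact support with high probability. As in \cite{HYG}, the bounds count operations in $\Q$ rather than bit operations.

\end{document}
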